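\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\xhdr}[1]{\paragraph*{\bf #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\title{Exact Landing Probabilities Reach the Kesten--Stigum Threshold\\ in Sparse Symmetric Assortative Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Personalized PageRank, the heat kernel and their covariance-adjusted refinements all classify a node from the same data: the probabilities that an ordinary random walk from a seed set is at that node after $1,2,3,\dots$ steps. Kloumann, Ugander and Kleinberg saw in simulations that such rules can keep pace with belief propagation down to the resolution limit of the stochastic block model. At bounded average degree, however, the ordinary walk has localized eigenvectors, and the methods known to reach the limit avoid it. We prove that its landing probabilities do contain the necessary information. Consider $n$ nodes in a fixed number of identical assortative blocks, with constant average degree and any parameters above the Kesten--Stigum threshold. There is a $c>0$ such that, for random seeds of density between $n^{-c}$ and $1/\log n$ in one block, a function of a node's first $n^{1-c}$ landing probabilities predicts its membership with a constant advantage over chance. The function sees neither the graph nor any other node. For two blocks the threshold cannot be improved. The function is nonlinear and uses exact rational values, so the result concerns information rather than practical computation. The proof studies the walk in a $p$-adic norm, in which a typical node of degree $p$ contributes an isolated pole whose residue records graph distances.
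\end{abstract}

\section{Introduction}

Random walks are the standard tool for ranking the nodes of a network by their relevance to a few examples. In \emph{seed set expansion} the examples are known members $S$ of a hidden community, and the task is to find the others. Let $r_k^v$ be the probability that a walk started at a random seed is at node $v$ after $k$ steps. Kloumann, Ugander and Kleinberg \cite{KUK} proposed viewing each node as the point $(r_1^v,\dots,r_K^v)$, and each ranking method as a discriminant function on this \emph{space of landing probabilities}. In dense stochastic block models they identified personalized PageRank with the direction joining the two class centroids.

Their experiments suggested more. After adjustment for covariances, classifiers in this space found the community down to the same resolution limit as belief propagation, although they treat each node in isolation. Later work has described the mean-field behavior of landing probabilities when degrees grow faster than $\log n$ \cite{AKOR,LCM}, and has analyzed PageRank in sparse directed models \cite{BDO}. These results do not cover undirected graphs of bounded average degree, the setting in which the resolution limit was found.

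In that setting the limit for two blocks is the Kesten--Stigum threshold \cite{DKMZ,MNS1,MNS2,Mas}. It is reached by counting self-avoiding or non-backtracking walks \cite{Mas,MNS2,BLM} and by the Bethe Hessian \cite{DM}. The ordinary walk is avoided for a reason. Degree fluctuations create localized eigenvectors, and these swamp the community signal in the classical spectral methods \cite{Krz,KK}. A landing probability adds up the contributions of all eigenvectors, and a classifier that sees only the totals cannot prune or regularize the graph.

Has the signal been lost by the time the landing probabilities are computed? Or does some discriminant function on this space reach the resolution limit?

We show that one does. For identical assortative blocks, any parameters above the Kesten--Stigum threshold, and a polynomially small density of seeds, the exact landing probabilities of $v$ determine, up to a vanishing error, the normalized label imbalance on a distant sphere around $v$. This is the statistic that underlies the non-backtracking spectral method.

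Our argument puts localization to use. A landing probability is a rational number whose denominator is built from degrees. Choose a prime $p$ so large that nodes of degree $p$ are rare, and measure numbers by their divisibility by $p$. In this norm a typical node $t$ of degree $p$ carries an eigenvector that shrinks by the factor $p^{-1/2}$ with each step away from $t$. The generating function $\sum_k r_k^vx^k$ therefore has a pole belonging to $t$, and the size of its residue typically reveals
\[
\dist(v,t)+\dist(t,S).
\]
The number of poles with value $m$ has a leading term that ignores the labels and a second term that carries them. We cancel the first and keep the second. The second term is smaller by a power of $n$, so the cancellation must also apply to the atypical poles. Most of the proof is devoted to this.

Several ingredients have precedents. Benjamini et al.\ \cite{BKLRT} read spectral data from the return probabilities of a single node, and Wang \cite{Wang} uses the arithmetic of walk counts to identify graphs. Localization around high-degree nodes in the usual norm is studied in \cite{ADK}. Our decay estimate is an ultrametric form of the resolvent iteration of Fr\"ohlich and Spencer \cite{FS}, and our anticoncentration step follows Hal\'asz \cite{Hal}. We know of no earlier use of $p$-adic localization for inference on graphs.

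\section{Discriminant Functions for Sparse Block Models}

Fix an integer $C\ge2$ and constants $c_{in}>c_{out}>0$. Each of $n$ nodes receives an independent uniform label in $\{1,\dots,C\}$. Pairs are joined independently, with probability $c_{in}/n$ if their labels agree and $c_{out}/n$ otherwise. Put
\[
d=\frac{c_{in}+(C-1)c_{out}}{C},\qquad \alpha=\frac{c_{in}-c_{out}}{c_{in}+(C-1)c_{out}},\qquad \mu=d\alpha .
\]
Here $d$ is the average degree and $\alpha$ is the PageRank parameter of \cite{KUK}. The Kesten--Stigum threshold is $d\alpha^2=1$.

Each node is \emph{marked} independently with probability $\epsilon$, and the seed set $S$ consists of the marked nodes with label $1$. The walk starts at a uniform seed and moves to a uniform neighbor at each step; at an isolated node it stays put. We write $\sigma_u=C-1$ if $u$ has label $1$, and $\sigma_u=-1$ otherwise.

Near a fixed node $v$ the graph resembles a Galton--Watson tree $T$ with root $v$ and Poisson$(d)$ offspring. The root of $T$ has a uniform label, and each edge is \emph{open} with probability $\alpha$. A child copies its parent's label across an open edge and otherwise draws a uniform label. Marks are as above. Write $|u|$ for the depth of $u$, $T_u$ for its subtree, and $N(u,k)$ for the ball of radius $k$ around it. When $d\alpha^2>1$, the martingale
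\[
W_i=\mu^{-i}\sum_{|u|=i}\sigma_u
\]
converges in $L^2$ to a limit $W$ with $\E[W\mid\sigma_v]=\sigma_v$ \cite{KS}.

\subsection{Landing Probabilities and the Resolution Limit}

\begin{proposition}\label{p:main}
Suppose $d\alpha^2>1$. Put $\gamma=\log(d\alpha^2)/\log d$ and $c=\gamma^2/1000$. Let $n^{-c}\le\epsilon\le1/\log n$ and $K=\lceil n^{1-c}\rceil$. There are functions $F_n:\Q^K\to\mathbb R$, depending only on $n,\epsilon,C,c_{in},c_{out}$, such that for a fixed node $v$,
\[
\big(\sigma_v,\;F_n(r_1^v,\dots,r_K^v)\big)\longrightarrow(\sigma_v,W)\quad\text{in distribution.}
\]
In particular:

(a) There is a constant $y$ such that
\[
\lim_{n\to\infty}\big[\Pr(F_n>y\mid v\text{ has label }1)-\Pr(F_n>y\mid v\text{ has another label})\big]>0 .
\]

(b) If $C=2$, the sign of $F_n$ equals $\sigma_v$ with probability at least $1-1/(d\alpha^2)-o(1)$.
\end{proposition}

We construct $F_n$ next, and then derive the proposition from three lemmas.

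\subsection*{Arithmetic discriminant functions}

\xhdr{Parameters.}
Note that $0<\gamma<1$. Set
\[
\ell=\log_d n,\quad m=\lfloor\ell/10\rfloor,\quad \kappa=\gamma/100,\quad i_0=\lfloor\kappa\ell/2\rfloor,\quad \rho=\Big\lceil\frac{\log n}{\sqrt{\log\log n}}\Big\rceil ,
\]
so that $c=\gamma\kappa/10$. By the prime number theorem there is a prime $p$ with $p\log p=(\kappa+o(1))\log n$. Then
\[
\delta:=\Pr(\mathrm{Poisson}(d)=p-1)=n^{-\kappa+o(1)} .
\]
A \emph{hub} is a node $u$ whose degree $D_u$ is a positive multiple of $p$. Let $J\ge3/\kappa$ be a large integer constant, fixed in Appendix~\ref{a:one}, and put $h=8J(J+3)\rho$. Since $h=o(\log n)$, all factors $e^{O(h)}$ are $n^{o(1)}$.

\xhdr{The level of a pole.}
Let $\nu$ be the valuation on an algebraic closure of $\Q_p$, scaled so that $\nu(p)=2$. A \emph{disc} is a set $B=\{x:\nu(x-x_0)>\rho\}$ with $\nu(x_0)=1$. Distinct discs are disjoint. The Gauss valuation of $B$ is
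\[
\nu_B\Big(\sum_i b_i(x-x_0)^i\Big)=\min_i\big(\nu(b_i)+i\rho\big),
\]
extended to rational functions by $\nu_B(F/F')=\nu_B(F)-\nu_B(F')$. The \emph{level} of a rational function $F$ at $B$ is
\[
\lambda_B(F)=1+\rho+\sup\{\nu_B(F-P):P\text{ is rational with no pole in }B\}.
\]
The level is infinite if $F$ has no pole in $B$. If $F$ has just one pole there and it is simple, the level is one plus the valuation of the residue (Appendix~\ref{a:val}).

\xhdr{Rare discs.}
We ignore discs that many hubs are likely to share. For a set of nodes $U$, let $M_U$ be the restriction to $U$ of the matrix $D-xA$. Here $A$ is the adjacency matrix and $D$ holds the degrees in the whole graph or tree.

In a rooted tree, a \emph{window} at $y$ is a set obtained from $N(y,h)$ by deleting a path and deleting all nodes beyond some depth; either deletion may be empty. A hub $t$ \emph{claims} the disc $B$ if $\det M_U$ has a zero in $B$ for some window $U$ at some $y\in N(t,h)$. This depends only on $N(t,2h)$ and the degrees there.

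The \emph{spine tree} consists of a node $t$ and an infinite line of ancestors, with an independent copy of $T$ grown from each of these nodes. A disc is \emph{rare} if, in the spine tree, the probability that $t$ is a hub and claims it is at most $1/n$. The set of rare discs is deterministic.

\xhdr{The score.}
Call a rational function \emph{admissible} if it equals $P/Q$ with $P,Q\in\Z_p[x]$ and $\nu(Q(0))\le n^{1-\kappa/2}$. Given $(r_1,\dots,r_K)$, choose by any fixed rule an admissible $\widetilde R$ with $\widetilde R(x)=\sum_{k=1}^Kr_kx^k+O(x^{K+1})$. If there is none, take $\widetilde R=0$. Define
\begin{equation}\label{e:score}
\Psi(r_1,\dots,r_K)=\sum_{B\text{ rare}}\varphi\big(\lambda_B(\widetilde R)\big),\qquad
\varphi(y)=\sum_{j=0}^J(-1)^j\binom Jj d^{-j}\,\one\{\lfloor y\rfloor=m+j\},
\end{equation}
with $\varphi(\infty)=0$. Thus $\Psi$ counts the rare discs at $J+1$ consecutive levels, and takes a $J$-th difference that annihilates growth at rate $d$.

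\subsection{Analysis of the Score}

The following lemmas hold under the assumptions of Proposition~\ref{p:main}. The first writes the score as a sum over subtrees.

\begin{lemma}[\bf Locality]\label{l:local}
There is a function $X$ of a rooted tree and its seeds, and a coupling of the graph with $T$ that preserves $\sigma_v$, such that with probability $1-o(1)$,
\[
\Big|\Psi(r_1^v,\dots,r_K^v)-\sum_{|u|=i_0}X(T_u)\Big|\le d^{(m+i_0)/2}\,n^{o(1)} .
\]
\end{lemma}

By symmetry among the labels $2,\dots,C$, there are numbers $\beta,\beta_0$ with $\E[X(T_u)\mid\text{label of }u]=\beta\sigma_u+\beta_0$.

\begin{lemma}[\bf Cancellation]\label{l:noise}
We have $|\beta_0|\le n^{-1+o(1)}$ and $\E[X(T_u)^2]\le n^{o(1)}\delta^2\mu^{2(m-i_0)}$.
\end{lemma}

\begin{lemma}[\bf Signal]\label{l:signal}
For all large $n$ we have $\beta\ge\epsilon\,\delta\,\mu^{m-i_0}$.
\end{lemma}

The lemmas are proved in Appendix~\ref{a:proofs}.

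\begin{proof}[Proof (of Proposition~\ref{p:main})]
Put $F_n=\Psi/(\beta\mu^{i_0})$. By Lemma~\ref{l:signal} the denominator is at least $\epsilon\delta\mu^m$. After division, the error in Lemma~\ref{l:local} is at most
\[
\frac{(d\alpha^2)^{-m/2}\,d^{i_0/2}\,n^{o(1)}}{\epsilon\delta}\le n^{-\gamma/20+5\kappa/4+c+o(1)}\to0 .
\]
Given the first $i_0$ generations and their labels, the variables $X(T_u)$ are independent. Their normalized sum has conditional mean $W_{i_0}$ plus a term involving $\beta_0$, which tends to zero in $L^1$. By Lemma~\ref{l:noise}, its expected conditional variance is at most
\[
n^{o(1)}\epsilon^{-2}(d\alpha^2)^{-i_0}\le n^{2c-\gamma\kappa/2+o(1)}\to0 .
\]
Hence $F_n-W_{i_0}\to0$ in probability, which gives the stated convergence.

For (a), the difference $\Pr(W>y\mid\sigma_v=C-1)-\Pr(W>y\mid\sigma_v=-1)$ has integral $C$ over $y$. It is therefore positive at some continuity point. For (b), summing the variances of the martingale increments shows that $\sigma_vW$ has mean $1$ and variance $1/(d\alpha^2-1)$. Cantelli's inequality gives $\Pr(\sigma_vW\le0)\le1/(d\alpha^2)$.
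\end{proof}

For two blocks the threshold is sharp. Suppose that $d\alpha^2<1$, that the whole graph is seen, and that each label is revealed independently with probability $\epsilon$. Kanade, Mossel and Schramm \cite{KMS} show that the limiting advantage of the best estimate of a given node's label tends to zero with $\epsilon$. Landing probabilities are a function of those data.

The limit in Proposition~\ref{p:main} does not depend on $\epsilon$. Throughout the stated range, the score does as well as counting the true labels of \emph{all} nodes on a distant sphere. The ranking by $\Psi$ does not even require knowledge of $\epsilon$.

\section{Discussion}

For two identical assortative blocks, and seed densities in our range, restricting attention to one node's landing probabilities leaves the resolution limit unchanged. Any proof that random walk classifiers fail above that limit must therefore use a further restriction, such as linearity, limited precision, shorter walks or fewer seeds.

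The result has definite limits. It uses exact arithmetic, $n^{1-c}$ steps and at least about $n^{1-c}$ seeds, and we make no claim of efficiency or numerical stability. It matches the threshold of belief propagation, but we have not shown that it matches its accuracy. It also does not explain the success of the particular linear and quadratic rules tested in \cite{KUK}.

Each of these limits suggests a question. Can a single seed suffice at bounded degree? Can $O(\log n)$ steps? We used only the valuations of the residues. Do their remaining digits determine enough of the neighborhood of $v$ to run belief propagation itself?

\appendix

\section{Valuation Estimates}\label{a:val}

\subsection{Levels}

We have $\nu_B(x-b)=\min(\rho,\nu(x_0-b))$, and in particular $\nu_B(x)=1$. Factoring into linear terms gives a maximum principle:
\begin{equation}\label{e:max}
\nu(P(b))\ge\nu_B(P)\qquad\text{if $b\in B$ and $P$ has no pole in $B$.}
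\end{equation}
Levels have the following properties.
\begin{enumerate}
\item[(L1)] $\lambda_B(F)\ge\nu_B(F)$, and $\lambda_B(F+F')\ge\min(\lambda_B(F),\lambda_B(F'))$, with equality when the two levels differ.
\item[(L2)] If $Y$ has no zero or pole in $B$, then $\lambda_B(YF)=\nu_B(Y)+\lambda_B(F)$.
\item[(L3)] If $b\in B$ and $P$ has no pole in $B$, then $\lambda_B(P/(x-b))=1+\nu(P(b))$.
\end{enumerate}
The first two follow from the definition. In (L3), subtracting $(P-P(b))/(x-b)$ gives the lower bound. Applying \eqref{e:max} to $P-(x-b)P'$, for any $P'$ with no pole in $B$, gives the upper bound.

We also need the inequality
\begin{equation}\label{e:poly}
0\le\nu_B(Q)\le\rho\,\nu(Q(0))\qquad\text{for }Q=\textstyle\sum_iq_ix^i\in\Z_p[x].
\end{equation}
The left side is clear. For the right, let $k$ be the largest index minimizing $\nu(q_k)+k$. The $k$-th Taylor coefficient of $Q$ at $x_0$ is $\sum_{i\ge k}\binom ik q_ix_0^{i-k}$, and it has valuation $\nu(q_k)$. Hence $\nu_B(Q)\le\nu(q_k)+k\rho\le\rho(\nu(q_k)+k)\le\rho\,\nu(q_0)$.

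\subsection{Decay of the Resolvent}

Let $\Omega$ be a finite connected induced subgraph of the graph or of a tree, with the degrees $D_u\ge1$ inherited from it. Call $\Omega$ \emph{tame} if no degree is divisible by $p^2$ and every connected set of at most $2\ell$ nodes contains at most $J$ hubs. For $U\subseteq\Omega$ let $\Gamma_U=M_U^{-1}$, extended by zero outside $U$. In the next lemma distances are measured in $\Omega$.

\begin{lemma}\label{l:decay}
Let $n$ be large, let $\Omega$ be tame, and let $B$ be a disc. For $U\subseteq\Omega$ and $y,z\in U$:

(a) If $U$ has at most $J$ hubs, then $0\le\nu_B(\det M_U)\le2J\rho$ and $\nu_B(\Gamma_U(y,z))\ge\dist(y,z)-2J\rho$. If $U$ has no hub, then $\nu_B(\det M_U)=0$ and $\det M_U$ has no zero in $B$.

(b) $\nu_B(\Gamma_U(y,z))\ge\min(\dist(y,z),\ell)-h/4$.

(c) If $k\le\ell$ and $U'=U\cap N(y,k)$, then $\nu_B\big(\Gamma_U(y,z)-\Gamma_{U'}(y,z)\big)>k-h/2$.

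(d) If $\det M_U$ has a zero in $B$, then so does $\det M_{U\cap N(y',h)}$ for some $y'\in U$.
\end{lemma}

\begin{proof}
(a) The determinant is an integer polynomial with constant term $\prod_{u\in U}D_u$, so \eqref{e:poly} applies. If there is no hub, the constant term is a unit and dominates on $B$. The power series of $\Gamma_U(y,z)$ is a sum over walks from $y$ to $z$. The corresponding cofactor is therefore an integer polynomial divisible by $x^{\dist(y,z)}$.

(b) For $y\in U'\subseteq U$ we have the resolvent identity
\begin{equation}\label{e:res}
\Gamma_U(y,z)=\Gamma_{U'}(y,z)+x\sum_{u\in U',\ u'\in U\setminus U',\ u\sim u'}\Gamma_{U'}(y,u)\,\Gamma_U(u',z).
\end{equation}
Put $r=\lfloor\ell/(J+1)\rfloor$ and $\vartheta=1-2J\rho/r$. By tameness a ball of radius $r$ has at most $J$ hubs. Fix $z$, and let $y\in U$ minimize $f(y)=\nu_B(\Gamma_U(y,z))-\vartheta\dist(y,z)$. Apply \eqref{e:res} with $U'=U\cap N(y,r)$. By (a), the valuation of a boundary term, less $\vartheta\dist(y,z)$, is at least
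\[
(1-\vartheta)(r+1)-2J\rho+f(u')>f(y).
\]
So the first term of \eqref{e:res} determines the valuation, and $f(y)\ge-2J\rho$. Finally $(1-\vartheta)\ell+2J\rho\le2J(J+3)\rho=h/4$.

(c) Apply (b) to both factors in \eqref{e:res}.

(d) Let $\psi\ne0$ lie in the kernel of $M_U$ at $b\in B$, and choose $y'$ minimizing $\nu(\psi(y'))$. Put $U'=U\cap N(y',h)$. If $\det M_{U'}$ had no zero in $B$, then $\psi(y')=b\sum\Gamma_{U'}(y',u)|_{x=b}\,\psi(u')$, with the sum as in \eqref{e:res}. By (a) and \eqref{e:max}, every term would have valuation greater than $\nu(\psi(y'))$, which is impossible.
\end{proof}

\section{Proofs of the Three Lemmas}\label{a:proofs}

We use the standard \emph{path formula} for Poisson trees. The expected sum of a function over the nodes at depth $L$ is $d^L$ times its expectation at the end of a path of length $L$, with an independent copy of $T$ grown from each path node. For pairs of nodes one uses the union of two paths, with a factor $d$ for each edge.

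In these trees a node is a hub with probability $\delta n^{o(1)}$. Also, $\sup_jd^{-j}|\{u\in T:|u|=j\}|$ has an exponential tail \cite{BLM}. So the size of a ball of radius $O(h)$, and the number of discs claimed in it, have all fixed moments $n^{o(1)}$. In particular, at most $n^{1+o(1)}$ discs fail to be rare.

\subsection{Proof of Lemma~\ref{l:local}}\label{a:one}

If $v$ is isolated and is not a seed, its landing probabilities vanish, and the truncation step below gives $\Psi=0$. We may therefore assume that $v$ has a neighbor.

\xhdr{Typical events.}
The following events hold with probability $1-o(1)$.

\smallskip
\emph{(E1) The component of $v$ is tame and has at most $n^{1-\kappa/2}/2$ hubs. Moreover $v\notin S$ and $p\nmid|S|$.}

The maximum degree is below $\log n<p^2$ with high probability. Any other failure of tameness gives a subtree on at most $2\ell$ nodes with $J+1$ distinguished hubs, which include all its leaves. Each of these hubs has at least $p'=p-2J-1$ further edges to undistinguished nodes. The expected number of such configurations is at most
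\[
n\,(4c_{in})^{2\ell}(2\ell)^{J+2}\big(c_{in}^{p'}/p'!\big)^{J+1}=n^{O(1)-\kappa(J+1)+o(1)},
\]
where the $O(1)$ does not depend on $J$. We fix $J$ so that this tends to zero. The expected number of hubs is $n^{1-\kappa+o(1)}$. Since the binomial law is unimodal, $\Pr(p\text{ divides }|S|)\le1/p+o(1)$.

\smallskip
\emph{(E2) The neighborhood of $v$ agrees with $T$ to depth $3m+1$, including labels and marks.}

This is the usual exploration coupling \cite{MNS1,BLM}. It has $n^{0.3+o(1)}$ steps, and each fails with probability at most $n^{-1/2+o(1)}$.

\smallskip
\emph{(E3) The tree has no hub at depth at most $i_0+20h$. Generation $j$ has at most $d^j\log^2n$ nodes for every $j$, and $|N(z,12h)|\le d^{13h}$ whenever $|z|\le4m$.}

This follows from the path formula and the exponential tail.

\smallskip
\emph{(E4) Any two hubs of depth at most $4m$ that claim the same rare disc are within distance $5h$.}

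If two nodes are farther apart, one of them lies more than $2h+1$ generations below their common ancestor. In the path formula its claims have the spine tree law and are independent of the claims of the other. The expected number of offending pairs is therefore at most $d^{8m}n^{o(1)}/n=o(1)$.

\smallskip
From now on we assume (E1)--(E4).

\xhdr{Truncation.}
Let $\Omega$ be the component of $v$. Since $(I-xD^{-1}A)^{-1}=(D-xA)^{-1}D$,
\[
R(x):=\sum_{k\ge1}r_k^vx^k=\frac{D_v}{|S|}\sum_{s\in S}\Gamma_\Omega(v,s).
\]
The prefactor is a $p$-adic unit, and $R$ is admissible by (E1). Over the product of their denominators, $R-\widetilde R$ has a numerator in $x^{K+1}\Z_p[x]$. By \eqref{e:poly},
\[
\nu_B(R-\widetilde R)\ge K-2\rho n^{1-\kappa/2}>3m .
\]
Put $T'=N(v,3m)$ and $R_y=\sum_{s\in S}\Gamma_{T'}(y,s)$. Lemma~\ref{l:decay}(c) and (L1) now give
\[
\Psi=\sum_{B\text{ rare}}\varphi(\lambda_B(R_v)).
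\]

\xhdr{Factoring a pole.}
Let $B$ be rare. If no hub of $T'$ claims $B$, then $R_v$ has no pole in $B$, by Lemma~\ref{l:decay}(a,d). Otherwise let $z$, the \emph{center} of $B$, be the lowest common ancestor of all hubs of depth at most $4m$ that claim $B$. These hubs lie within distance $5h$ of $z$. Let $a$ be the ancestor of $z$ at distance $2h$, which exists by (E3). Let $\pi=(u_0,\dots,u_{|a|})$ be the path from $v$ to $a$.

With $U=T'\setminus T_a$, identity \eqref{e:res} reads
\[
R_v=\sum_{s\in S}\Gamma_U(v,s)+YR_a,\qquad Y=x\,\Gamma_U(v,u_{|a|-1}).
\]
Iterating \eqref{e:res} along $\pi$ and using Cramer's rule, we get
\begin{equation}\label{e:Y}
Y=x^{|a|}\prod_{i<|a|}g_i=x^{|a|}\,\frac{\det M_{U\setminus\pi}}{\det M_U},\qquad g_i=\Gamma_{T'\setminus T_{u_{i+1}}}(u_i,u_i).
\end{equation}
Every $y\in U$ is more than $2h$ away from the claiming hubs, so no window at $y$ has a zero in $B$. The intersections of $U$ and of $U\setminus\pi$ with $N(y,h)$ are unions of components of such windows. By Lemma~\ref{l:decay}(d), neither determinant in \eqref{e:Y} vanishes in $B$. Properties (L1) and (L2) give
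\begin{equation}\label{e:split}
\lambda_B(R_v)=\nu_B(Y)+\lambda_B(R_a).
\end{equation}
This is at least $|a|-h/2$ by Lemma~\ref{l:decay}(b). So only centers with $|z|\le2m$ contribute to $\Psi$.

\xhdr{Local descriptions.}
We show that the center and both terms of \eqref{e:split} can be computed locally.

First, let $\mathcal B(z)$ be the set of rare discs that are claimed by some hub in $N(z,10h)$ and for which $z$ is the lowest common ancestor of all claiming hubs in that ball. If $|N(z,12h)|>d^{13h}$, put $\mathcal B(z)=\emptyset$ instead. Then $|\mathcal B(z)|\le n^{o(1)}$ in every tree. By (E3) and (E4), for $|z|\le2m$ the set $\mathcal B(z)$ consists exactly of the discs with center $z$.

Second, put
\[
\Delta_i(B)=\nu_B\big(\Gamma_{N(u_i,h)\setminus T_{u_{i+1}}}(u_i,u_i)\big).
\]
This is the valuation of a ratio of two determinants. By Lemma~\ref{l:decay}(a) it is zero if $N(u_i,h)$ has no hub, and on (E1) it is at most $2J\rho<h/2$ in absolute value. Lemma~\ref{l:decay}(c) then gives $\nu_B(g_i)=\Delta_i(B)$.

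The same equality holds if $T'$ is replaced by the $h$-neighborhood of $\pi$. That set has at most $J$ hubs by tameness, so \eqref{e:Y}, applied there, gives $|\sum_i\Delta_i(B)|\le2J\rho\le h$. By (E3) the terms with $i\le i_0+h$ vanish. We define
\[
\Delta_B(z)=\sum_{i_0+h<i<|a|}\Delta_i(B).
\]

Third, put $e=\lambda_B(R_a)-2h$. Then $e\ge-3h$, and \eqref{e:split} becomes $\lambda_B(R_v)=|z|+\Delta_B(z)+e$. For an integer $k\ge-3h$ define
\[
e_B^k(z)=\lambda_B\Big(\sum_{s\in S}\Gamma_{N(a,k+4h)}(a,s)\Big)-2h .
\]
When this ball lies in $T'$, Lemma~\ref{l:decay}(c) and (L1) show that
\begin{equation}\label{e:stable}
\lfloor e\rfloor=k\iff\lfloor e_B^k(z)\rfloor=k,\qquad\text{and in that case }e=e_B^k(z).
\end{equation}

\xhdr{The function $X$.}
Let $i_k^*=m-2k-(6J+30)h$, and let $k_*$ be the largest $k$ with $i_k^*\ge i_0$. For $-3h\le k\le k_*$ and $|z|$ within $2h$ of $m-k$, put
\begin{equation}\label{e:xi}
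\xi_k(z)=\sum_{B\in\mathcal B(z)}\one\big\{\lfloor e_B^k(z)\rfloor=k,\ |\Delta_B(z)|\le h\big\}\;\varphi\big(|z|+\Delta_B(z)+e_B^k(z)\big).
\end{equation}
At other depths the conditions in \eqref{e:xi} would force $\varphi=0$, and we put $\xi_k(z)=0$. These definitions make sense in every tree, whether or not (E1)--(E4) hold. Let
\[
X_k(w)=\sum_{z\in T_w}\xi_k(z),\qquad X(T_u)=\sum_{k=-3h}^{k_*}X_k(u)\quad\text{for }|u|=i_0 .
\]
The \emph{gate} of $(z,k)$ is the ancestor $g$ of $z$ at distance $k+16h$. The set $\mathcal B(z)$ and the numbers $e^k_B(z)$ depend only on $T_g$ and its seeds, and $|g|\ge i^*_k+(6J+12)h$. Hence $X(T_u)$ depends only on $T_u$ and its seeds.

We have shown that $\sum_uX(T_u)$ is the contribution to $\Psi$ of the discs with $\lfloor e\rfloor\le k_*$. Every other contributing disc has its center at depth at most $m-k_*+2h=(m+i_0)/2+O(h)$. By (E3) there are at most $d^{(m+i_0)/2}n^{o(1)}$ of these. Since $\varphi$ is bounded, the lemma follows. \qed

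\subsection{Proof of Lemma~\ref{l:noise}}

Fix $k$ and a node $w$ with $i_0\le|w|\le i_k^*+2h$. Let $\mathcal G_w$ record the tree and its labels, except for the strict descendants of $w$. We first prove that
\begin{equation}\label{e:mean}
\big|\E[X_k(w)\mid\mathcal G_w]\big|\le n^{o(1)}\,\delta\,\mu^{m-|w|}(d\alpha^2)^{-k}+n^{-1}.
\end{equation}
By the path formula, the conditional mean is $\sum_Ld^L\,\E\,\xi_k(z_L)$, where $z_L$ ends a path of length $L$ from $w$. Labels affect $\xi_k(z_L)$ only within the subtree of the gate. The label of the gate equals that of $w$ with probability $\alpha^{L-k-16h}$ and is uniform otherwise, independently of the shape of the tree.

The term $\xi_k(z_L)$ vanishes unless $N(z_L,10h)$ has a hub. So $\E|\xi_k(z_L)|\le\delta n^{o(1)}$ for any label of the gate. As $L=m-k-|w|+O(h)$, giving the gate a uniform label changes the sum by at most the first term of \eqref{e:mean}. It remains to bound the sum by $1/n$ when the gate has a uniform label.

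\xhdr{Cancelling the leading term.}
For a path of length $L'$, let $P_L(L')$ be the expected number of $B\in\mathcal B(z_{L'})$ with
\[
\lfloor e_B^k\rfloor=k,\qquad|\Delta_B|\le h,\qquad\big\lfloor|w|+L+\Delta_B+e_B^k\big\rfloor=m .
\]
By the definition of $\varphi$, the sum that we must bound is
\begin{equation}\label{e:diff}
\sum_Ld^L\sum_{j=0}^J(-1)^j\binom Jj P_L(L+j),
\end{equation}
where $L$ is within $h+1$ of $m-k-|w|$.

We realize all $J+1$ lengths on one probability space. In the path of length $L$, the gate is at least $(6J+10)h$ steps below $w$. Choose $J$ edges between them, at distance at least $5h$ from each other, from $w$ and from the gate. For each chosen edge prepare a new node that carries an independent copy of $T$. For $I\subseteq\{1,\dots,J\}$, subdivide the edges indexed by $I$ with their new nodes. The result has the law of the tree with a path of length $L+|I|$.

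Subdivision changes no existing degree, and it leaves $\mathcal B(z)$ and $e_B^k(z)$ as they were. Each $\Delta_i(B)$ depends on a ball of radius $h$, so it is affected by at most one subdivision. Therefore
\[
\Delta_B^{I}=\Delta_B^{\emptyset}+\sum_{j\in I}b_j(B)
\]
for numbers $b_j(B)$ that do not depend on $I$. If no hub lies within distance $2h+1$ of the $j$-th new node, then $b_j(B)=0$ for every $B$. In that case the terms $I$ and $I\cup\{j\}$ cancel in the alternating sum over $I$.

The alternating sum thus vanishes unless all $J$ new nodes have a hub nearby. These $J$ events concern disjoint parts of the tree, so they are independent. Each has probability at most $\delta n^{o(1)}$. Hence \eqref{e:diff} is at most $d^m\delta^Jn^{o(1)}\le1/n$ in absolute value, because $\kappa J\ge3$.

This proves \eqref{e:mean}. If $u$ has a uniform label then so does every gate, and summing over $k$ gives $|\beta_0|\le n^{-1+o(1)}$.

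\xhdr{The second moment.}
For $|u|=i_0$ we have
\[
X_k(u)^2=\sum_{w\in T_u,\ |w|=i^*_k}X_k(w)^2+\sum_{i_0<i\le i^*_k}\ \sum_{(y,y')}X_k(y)X_k(y'),
\]
where $(y,y')$ runs over ordered pairs of distinct siblings in $T_u$ at depth $i$.

In the first sum, $|X_k(w)|$ is at most $n^{o(1)}$ times the number of nodes of $T_w$ at depth at most $m-k+2h$. The expectation of that sum is therefore at most
\[
n^{o(1)}d^{\,i^*_k-i_0}\,d^{\,2(m-k-i^*_k)}=n^{o(1)}d^{\,m-i_0}\le\delta^2\mu^{2(m-i_0)} .
\]
The last step uses $\gamma(1/10-\kappa/2)>2\kappa$.

In the second sum, $X_k(y)$ depends only on $T_y$ and on the first $i+2h$ generations. Given those generations and their labels, $X_k(y)$ and $X_k(y')$ are independent. Apply \eqref{e:mean} to each descendant of $y$ at depth $i+2h$. The conditional mean of $X_k(y)$ is then, in absolute value, at most $n^{o(1)}\delta\mu^{m-i}$ times the number of these descendants. The second sum has expectation at most
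\[
n^{o(1)}\sum_{i>i_0}d^{\,i-i_0}\delta^2\mu^{2(m-i)}\le n^{o(1)}\delta^2\mu^{2(m-i_0)},
\]
since $\mu^2>d$. Minkowski's inequality over the $O(\log n)$ values of $k$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{l:signal}}

Write $Z=\epsilon\delta\mu^{m-i_0}$. The number $C\beta$ is the difference between the means of $X(T_u)$ when $u$ has label $1$ and label $2$. By \eqref{e:mean}, the terms with $k>i_0$ contribute at most $n^{-\gamma\kappa/2+o(1)}\delta\mu^{m-i_0}=o(Z)$.

For the other terms we use a common gate $g$, at distance $H=i_0+16h$ above $z$. Let $\E^1$ and $\E^2$ denote expectation when $g$ has label $1$ and label $2$. The path formula gives
\begin{equation}\label{e:beta}
C\beta=\sum_Ld^L\alpha^{L-H}\,(\E^1-\E^2)\sum_{k\le i_0}\xi_k(z_L)+o(Z).
\end{equation}
Since $\alpha^{-1}<\sqrt d$, each weight $d^L\alpha^{L-H}$ that occurs is at most $n^{\kappa/4+o(1)}\mu^{m-i_0}$.

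\xhdr{An isolated hub.}
Let $\mathcal E$ be the event that $D_z=p$ and $N(z,H)$ has no other hub. Assume $\mathcal E$, and put $U=N(a,i_0+4h)$, where $a$ is the ancestor of $z$ at distance $2h$. The Schur complement formula at $z$ gives
\[
\Gamma_U(a,s)=\Gamma_{U\setminus z}(a,s)+\frac{\psi(a)\psi(s)}{p-x^2f(x^2)} .
\]
Here $f(x^2)=\sum_{w\sim z}\Gamma_{U\setminus z}(w,w)$, $\psi(z)=1$, and $\psi(s)=x\sum_{w\sim z}\Gamma_{U\setminus z}(w,s)$ for $s\neq z$.

The set $U\setminus z$ is a forest without hubs. So $f\in\Z_p[[x^2]]$ and $f(0)=\sum_{w\sim z}1/D_w$. As in \eqref{e:Y}, $\psi(s)$ is $x^{\dist(z,s)}$ times a unit of $\Z_p[[x^2]]$.

If $f(0)$ is not a unit, then $p-x^2f(x^2)$ has no zero of valuation one. If $f(0)$ is a unit, Weierstrass preparation writes $p-x^2f(x^2)$ as $\omega_0-x^2$ times a unit series, with $\omega_0\in p\Z_p^\times$. The two zeros $\pm\sqrt{\omega_0}$ lie in different discs, and $z$ claims both by Lemma~\ref{l:decay}(d). At either zero, $\psi(a)$ has valuation $2h$ and the derivative of the denominator has valuation one. By (L3), for the disc $B$ of either zero,
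\begin{equation}\label{e:e}
e_B^{i_0}(z)=e_B(S):=\nu\Big(\sum_{s\in S\cap U}\psi(s)\Big),\qquad\text{where }\nu(\psi(s))=\dist(z,s),
\end{equation}
and $\psi$ is evaluated at that zero. This value is a nonnegative integer or $\infty$. For every other disc we put $e_B(S)=e_B^{i_0}(z)=\infty$.

The set $U$ is tame, so \eqref{e:stable} holds for $k\le i_0$ with $e_B(S)$ in place of $e$. It follows that
\begin{equation}\label{e:ideal}
\sum_{k\le i_0}\xi_k(z)=\one_{\mathcal E}\sum_{B\in\mathcal B(z)}\one\{e_B(S)\le i_0\}\,\varphi\big(|z|+e_B(S)\big),
\end{equation}
except in two cases. Either $D_z\ge2p$, or there are two hubs, one in $N(z,10h)$ and one in $N(z,H)$ or within distance $h$ of the path. By the path formula these cases have probability at most $\delta^2d^{i_0}n^{o(1)}\le\delta n^{-\kappa/2+o(1)}$. They change \eqref{e:beta} by at most $n^{-\kappa/4+o(1)}\delta\mu^{m-i_0}=o(Z)$.

The joint law of $\mathcal E$, $\mathcal B(z)$ and the $e_B(S)$ does not depend on $L$. Also $\sum_L\mu^L\varphi(i_0+L+e)=(1-\alpha)^J\mu^{m-i_0-e}$ for every integer $e$. Put $\Theta_B(S)=\mu^{-e_B(S)}\one\{e_B(S)\le i_0\}$. Substituting \eqref{e:ideal} into \eqref{e:beta} gives
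\begin{equation}\label{e:I}
C\beta=(1-\alpha)^J\delta\mu^{m-i_0}\alpha^{-H}\,\mathcal I+o(Z),\qquad
\mathcal I=(\E^1-\E^2)\Big[\one_{\mathcal E}\sum_{B\in\mathcal B(z)}\Theta_B(S)\ \Big|\ D_z=p\Big].
\end{equation}
From here on we work in the spine tree of $z$, conditioned on $D_z=p$.

\xhdr{A typical hub has rare discs.}
Let $\mathcal E'$ be the event that $\mathcal E$ holds, $f(0)$ is a unit, and the discs of $\pm\sqrt{\omega_0}$ belong to $\mathcal B(z)$. We show that $\Pr(\mathcal E')\to1$.

Let $\Sigma_i$ be the sphere of radius $i$ around $z$. With probability $1-o(1)$ the event $\mathcal E$ holds, $|N(z,12h)|\le d^{13h}$, and $|\Sigma_i|\ge\sqrt p$ for all $i\ge1$. The last statement holds because a positive fraction of the children of $z$ have infinite subtrees.

We have $f(\omega)=\sum_{w\sim z}g_w$, where $g_u=(D_u-\omega\sum_{u'}g_{u'})^{-1}$ and $u'$ runs over the neighbors of $u$ in $U$ that are farther from $z$. For $\omega\in p\Z_p^\times$ and $1\le i\le\rho$, induction on this recursion gives
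\begin{equation}\label{e:digit}
f(\omega)\equiv A_i+\omega^{i-1}\sum_{u\in\Sigma_i}\frac{c_u}{D_u}\pmod{p^i}.
\end{equation}
Here $A_i$ is determined by $\omega$ and the degrees in the earlier spheres. The unit $c_u$ is the product of $D_{u'}^{-2}$ over the nodes $u'$ strictly between $z$ and $u$.

Expose the degrees one sphere at a time, and suppose that $|\Sigma_i|\ge\sqrt p$. Reveal which nodes of $\Sigma_i$ off the line of ancestors have degree $1$ or $2$, and reveal all the other degrees in $\Sigma_i$. Except with probability $e^{-\Omega(\sqrt p)}$, this leaves $N=\Omega(\sqrt p)$ independent terms $c_u/D_u$. Each takes two distinct values modulo $p$, with probabilities $1/(1+d)$ and $d/(1+d)$. By Fourier inversion and H\"older's inequality, their sum takes any given value modulo $p$ with probability at most
\[
\frac1p\sum_{|j|<p/2}e^{-\Omega(Nj^2/p^2)}=O(p^{-1/4}).
\]
The case $i=1$ shows that $f(0)$ is a unit with probability $1-o(1)$.

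Now fix a disc $B$ that contains a square root of some $\omega\in p\Z_p^\times$; no other disc can contain $\pm\sqrt{\omega_0}$. If $B$ does contain one of these zeros, then $\nu(\omega_0-\omega)>\rho$. Since $f(\omega_0)=p/\omega_0$, it follows that $f(\omega)\equiv p/\omega$ modulo $p^{\lfloor\rho/2\rfloor}$. By \eqref{e:digit}, this prescribes $\sum_{u\in\Sigma_i}c_u/D_u$ modulo $p$, given the earlier spheres, for each $i\le\rho/2$. The probability that this occurs together with the typical events above is at most $p^{-\lfloor\rho/2\rfloor/5}$. This is below $n^{-2}$, because $\rho\log p/\log n\to\infty$. A union bound over the $n^{1+o(1)}$ discs that are not rare proves that $\Pr(\mathcal E')\to1$.

\xhdr{The effect of the label.}
Couple $\E^1$ and $\E^2$ by using the same tree, open edges, marks and uniform labels. Let $\mathcal K$ be the open cluster of $g$ in $T_g$. Let $S_1$ be its set of marked nodes, and let $S_0$ be the set of seeds outside it. Then
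\[
\mathcal I=\E\Big[\one_{\mathcal E}\sum_{B\in\mathcal B(z)}\big(\Theta_B(S_0\cup S_1)-\Theta_B(S_0)\big)\Big].
\]
At most two discs contribute. Extra seeds usually lower $e_B$, but they can raise it by causing a cancellation modulo $p$. We bound the negative and positive parts separately.

By \eqref{e:e}, a difference can be negative only if $e_B(S_0)\le i_0$ and $S_1$ meets $N(z,e_B(S_0))$. Given the tree, $\mathcal K$ and $S_0$, its expected negative part is therefore at most $\epsilon V$, where
\[
V=\max_{0\le k\le i_0}\mu^{-k}\,|\mathcal K\cap N(z,k)| .
\]
The $i$-th ancestor of $z$ lies in $\mathcal K$ with probability $\alpha^{H-i}$. For $i\ge1$, its open cluster off the line of ancestors is an independent Poisson$(\mu)$ branching process. By Doob's $L^2$ inequality, the supremum over $j$ of $\mu^{-j}$ times the size of that cluster up to generation $j$ has bounded expectation. For $i=0$ the bound is $O(p)$, since $z$ has $p-1$ children. As $\alpha\mu=d\alpha^2>1$,
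\[
\E V\le O(1)\,\alpha^H\Big(p+\sum_{i\ge1}(\alpha\mu)^{-i}\Big)\le C_1\,p\,\alpha^H,
\]
with $C_1$ depending only on $d$ and $\alpha$.

For the positive part fix an integer $k_0$. Let $s$ be a descendant of $z$ at distance $k$, where $1\le k\le k_0$. Consider the event that $s\in\mathcal K$ and that $s$ is the only marked node of $N(z,k_0)$. Given the tree, it has probability $\alpha^{H+k}\epsilon(1-\epsilon)^{|N(z,k_0)|-1}$, and these events are disjoint for different $s$.

On this event and $\mathcal E'$, both discs have $e_B(S_0\cup S_1)=k$ and $e_B(S_0)>k$. The difference is then at least $(1-1/\mu)\mu^{-k}$. In probability, the number of choices of $s$ at distance $k$ is $(1+o(1))\,p\,d^{k-1}$. Also $\epsilon|N(z,k_0)|\to0$ in probability, because $\epsilon\le1/\log n$ and $p=o(\log n)$. Summing over $s$ and using Fatou's lemma, we obtain
\[
\mathcal I\ge\Big(\frac{(1-1/\mu)\,k_0}{d}-2C_1-o(1)\Big)\,p\,\epsilon\,\alpha^H .
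\]
For a sufficiently large constant $k_0$ this is at least $p\,\epsilon\,\alpha^H$. Then \eqref{e:I} gives $C\beta\ge\big((1-\alpha)^Jp-o(1)\big)Z$. Since $p\to\infty$, the lemma follows. \qed

\end{document}
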